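# How Many Proxies Does Boosting with Multiple Testing Admit?

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting with Multiple Testing (BMT) is known to select the true model when a signal outscores every proxy at every stage. This condition can fail with three signals and one common factor. We determine how many proxies can then enter. Let $k$ be the number of signals and $\varrho$ the spectral radius of the matrix of absolute partial correlations among signals and proxies. If $\varrho\le1$, population BMT admits at most $\varrho^2k$ proxies, whatever the coefficients, the number of candidates and the degree of collinearity. If sign changes make all partial correlations nonnegative, the worst case is exactly $\lfloor\varrho^2(k-1)\rfloor$. No finite bound holds for any $\varrho>1$. In a one factor design with arbitrary loadings the worst case is exactly $\lfloor(k+1)/4\rfloor$, whereas with two factors it is unbounded. Sample versions of the bounds allow dependent data and growing $k$. They imply that one terminal retest recovers the true model without a dominance condition, even when every inactive candidate is a proxy.

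## 1 Introduction

Large economic data sets contain many variables that move with the determinants of an outcome without entering its equation. A forward search may prefer such a proxy to every true signal, because one proxy can summarise several signals. The usefulness of the search depends on how often this can happen.

Kapetanios, Sarafidis and Ventouri (2026), henceforth KSV, combine forward regression with the multiple testing threshold of the OCMT procedure of Chudik et al. (2018). They prove that the resulting method, BMT, admits no proxy under a stagewise dominance condition. The nonlinear extension of Grivas et al. (2026) uses a condition of the same kind. KSV verify dominance for equal factor loadings and show that it fails in an example with three signals and unequal loadings. Without dominance, their theory fixes the number of proxies and allows all of them to enter. This leaves out the leading case of a pervasive factor, in which almost every candidate is a proxy.

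We ask how many proxies BMT can admit when dominance fails, and obtain three sets of results.

First, the worst case is governed by one scale free quantity, the spectral radius $\varrho$ of the absolute partial correlation matrix. For large $k$, the largest possible ratio of admitted proxies to signals is $\varrho^2$ when $\varrho\le1$ and is infinite when $\varrho>1$. For a class that includes hierarchical factor designs, we find the exact worst case for every $k$ and $\varrho$.

Second, in a one factor design the exact worst case is $\lfloor(k+1)/4\rfloor$. The example of KSV therefore has the fewest signals possible, and no choice of loadings can make a second proxy enter it. With two factors, two signals can be preceded by arbitrarily many proxies.

Third, the bounds carry over to the sample procedure. KSV's terminal retest then gives exact recovery with growing numbers of signals and proxies, for coefficients of larger order than $\sqrt{\log n/T}$.

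The closest earlier count is that of Kozbur (2020). It applies to general designs and bounds the number of false selections by $Ck$, where $C$ grows as a negative power of the smallest sparse eigenvalue $\varphi$. In the 2018 arXiv version, $C=1+72\times1.783^2\varphi^{-5}$. For $\varrho\le1$ we replace $C$ by the optimal constant $\varrho^2$, which is at most one however small $\varphi$ is. Zhang (2011) and Wang and Shim (2016) bound the length of orthogonal matching pursuit under restricted isometry conditions, which strong factors violate. Tropp (2004) and Soussen et al. (2013) characterise when a greedy search makes no error, and Duan et al. (2011) study the Lasso path under diagonal dominance of the inverse Gram matrix.

The condition $\varrho<1$ is the walk summability of Malioutov et al. (2006). Kelner et al. (2020) showed, using effective resistances, that greedy selection and pruning learn such Gaussian models without a condition number bound. They require walk summability of the outcome and regressors jointly, and their guarantees depend on a lower bound for the nonzero partial correlations. Our count restricts only the regressors. Our argument is also of electrical type: it uses analogues of Rayleigh's monotonicity law and of the resistance identity of Foster (1949).

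Section 2 defines the procedures, Section 3 states the results and Section 4 concludes. All proofs are in the Appendix.

**Notation.** For a matrix $M$, $|M|$ is the matrix of absolute entries and $\|M\|_\infty$ is the largest absolute row sum. Sets used as subscripts select subvectors and blocks, and $M_B=M_{BB}$. The vector of ones is $\mathbf 1$.

## 2 Setup

The data follow

$$y_t=\mathbf a'\boldsymbol z_t+\sum_{s\in S}\beta_sx_{st}+u_t,\qquad t=1,\dots,T,$$

where $S\subseteq\{1,\dots,n\}$ indexes $k\ge1$ signals with nonzero coefficients, and $\boldsymbol z_t$ contains a fixed number $\zeta$ of controls. Put $\beta_j=0$ for $j\notin S$.

Population inner products are time averaged expectations, taken after projecting out the controls. The error is orthogonal to the controls and candidates and has fixed variance $\sigma_u^2>0$. The inactive candidates are divided into proxies, indexed by $P$, and noise variables, which are orthogonal to all signals and proxies. The correlation matrix of the candidates is $R$.

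For a candidate set $A$, let $w^A$ be the residual from projecting $w$ on $x_A$, and let $V(A)=\|y^A\|^2$. For $j\notin A$, define

$$c_{j|A}=\langle x_j^A,y^A\rangle,\qquad \sigma_{j|A}=\|x_j^A\|,\qquad g_{j|A}=\frac{c_{j|A}}{\sigma_{j|A}},\qquad \theta_{j|A}=\frac{c_{j|A}}{\sigma_{j|A}^2}.$$

We call $g_{j|A}$ the score and $\theta_{j|A}$ the entry coefficient. Absolute scores do not change when a candidate is rescaled. Hats denote the same quantities under the sample inner product $\boldsymbol v'M_Z\boldsymbol w/T$, where $M_Z$ removes the controls. The usual $t$ statistic is

$$t_{j|A}=\frac{\sqrt{T-\zeta-|A|-1}\;\widehat g_{j|A}}{\widehat V(A\cup\{j\})^{1/2}},\qquad \widehat V(A\cup\{j\})=\widehat V(A)-\widehat g_{j|A}^{\,2}.\tag{1}$$

BMT starts at $A=\varnothing$. It admits the maximiser of $|t_{j|A}|$, equivalently of $|\widehat g_{j|A}|$, for as long as the maximum exceeds

$$\kappa(A)=\Phi^{-1}\Big(1-\frac{\alpha_0}{2c_0(n-|A|)^\delta}\Big).$$

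Here $0<\alpha_0<1$, $c_0\ge\alpha_0$ and $\delta>0$ are fixed, and ties go to the smallest index. If BMT stops at $\widehat F$, the retested procedure BMT-R1 of KSV returns

$$\widehat S_{R1}=\{j\in\widehat F:|t_{j|\widehat F\setminus\{j\}}|>\kappa(\widehat F)\}.$$

Population BMT admits the maximiser of $|g_{j|A}|$ until all scores vanish. Whenever we discuss it, $R_{S\cup P}$ is assumed nonsingular. At any $A\subseteq S\cup P$ the noise scores are zero. If signals are missing, their covariances $c_{s|A}$ are the product of a positive definite matrix and a nonzero vector, so the search continues. If none is missing, all scores vanish. Hence the final set $F$ satisfies $S\subseteq F\subseteq S\cup P$. Our objects of interest are

$$m=|F\cap P|,\qquad \widehat m=|\widehat F\cap P|.$$

## 3 Theoretical Results

### 3.1 Assumptions

For a set $B$ with $R_B$ nonsingular, put $\Omega=R_B^{-1}$. Let $\Pi$ have zero diagonal and entries $\Pi_{ij}=-\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$, the partial correlations within $B$. The *radius* of $B$ is

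$$\varrho(B)=\lambda_{\max}(|\Pi|).$$

We call $B$ *balanced* if changing the signs of some variables makes every $\Pi_{ij}$ nonnegative. For Gaussian variables this is total positivity of order two, up to signs (Karlin and Rinott, 1983). A balanced set has $\varrho(B)<1$, because $I-\Pi$ is positive definite.

Both balance and the condition $\varrho\le1$ survive the removal of variables (Lemma 1), so they can be checked in a system that includes latent factors. Any system whose partial correlation graph is a tree is balanced. This covers:

- one factor designs with uncorrelated idiosyncratic components;
- two groups of such indicators, each measuring one of two correlated concepts;
- hierarchies in which group factors load on a global factor.

Correlations in these designs may be arbitrarily close to one.

The following assumptions are used only for the sample result, Theorem 4. There, candidates are scaled to have unit population variance after the controls are removed, and $n$, $k$, $R$ and the coefficients may depend on $T$.

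**Assumption 1.** Let $\widehat s_j^{\,2}=\boldsymbol x_j'M_Z\boldsymbol x_j/T$ and let $\widehat R$ be the sample correlation matrix. For a constant $L>0$ and $a_T=L\sqrt{\log n/T}$, with probability tending to one,

$$\max_{i,j}|\widehat R_{ij}-R_{ij}|\le a_T,\quad \max_j\frac{|\boldsymbol x_j'M_Z\boldsymbol u|}{T\widehat s_j}\le a_T,\quad \min_j\widehat s_j\ge\frac12,\quad \frac{\sigma_u^2}2\le\frac{\boldsymbol u'M_Z\boldsymbol u}T\le2\sigma_u^2 .$$

**Assumption 2.** As $T\to\infty$, $n\to\infty$, $k=o(n)$ and $ka_T\to0$. For a constant $\Lambda$, $R_B$ is nonsingular and $\|R_B^{-1}\|_\infty\le\Lambda$ whenever $|B|\le3k$.

**Assumption 3.** The maximum $\varrho_T$ of $\varrho(B)$ over all $B$ with $S\subseteq B\subseteq S\cup P$ and $|B|\le3k$ is at most one.

Assumption 1 follows from the uniform second moment bound in the proof of KSV's Lemma 2. It thus holds under their martingale difference, mixing and tail conditions, provided $n$ grows polynomially in $T$ and the control moment matrix and candidate residual variances are bounded below.

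For fixed $k$, the matrix bound in Assumption 2 is equivalent to a lower bound on sparse eigenvalues. For growing $k$ it plays the role of KSV's $\ell_1$ projection condition. None of the assumptions limits $|P|$.

### 3.2 The number of admitted proxies

**Theorem 1.** *Suppose that $\varrho=\varrho(S\cup P)\le1$. For all signal coefficients, and however ties are broken, population BMT satisfies*

$$m\le\varrho^2k.$$

*If $S\cup P$ is balanced, then $m\le\varrho^2(k-1)$, and hence $m\le k-2$ whenever $k\ge2$.*

Thus at least half of the selected variables are signals, and the search ends after at most $2k$ admissions. If $\varrho<1/\sqrt k$, no proxy enters. The next result shows that the constant and the boundary $\varrho=1$ are both sharp.

**Theorem 2.** *Let $k\ge2$.*

*(a) For every $\varrho\in(0,1)$ and every positive integer $m\le\varrho^2(k-1)$, there is a balanced design of radius $\varrho$ in which population BMT admits $m$ proxies.*

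*(b) For every $\varrho>1$ and every positive integer $m$, there is a design of radius at most $\varrho$ in which population BMT admits at least $m$ proxies.*

Among balanced designs of radius at most $\varrho<1$, the worst case is therefore exactly $\lfloor\varrho^2(k-1)\rfloor$. Among all designs of radius at most $\varrho<1$, it is either this number or $\lfloor\varrho^2k\rfloor$. These differ by at most one, and we do not determine which is correct when they differ.

### 3.3 Factor designs

Suppose that, after rescaling each candidate,

$$x_j=\lambda_jf+\varepsilon_j,\qquad j\in S\cup P,\tag{2}$$

where $f$ and the $\varepsilon_j$ are orthonormal. Because of the rescaling, (2) allows arbitrary positive idiosyncratic variances.

**Theorem 3.**

*(a) Under (2), population BMT satisfies $m\le\lfloor(k+1)/4\rfloor$ for all loadings and coefficients. For every $k$, some design attains this bound.*

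*(b) With two factors and orthonormal idiosyncratic components, $m$ can be arbitrarily large when $k=2$.*

In the example for part (b), the signals have large opposite loadings on a factor that cancels in the outcome. Each signal then looks uninformative until the other has entered. Regressions on a spread between two closely related series have this form.

### 3.4 Sample bounds and true model recovery

Put $\overline m=\varrho_T^2(k-1)$ if all the sets in Assumption 3 are balanced, and $\overline m=\varrho_T^2k$ otherwise. Let $\beta_{\min}=\min_{s\in S}|\beta_s|$.

**Theorem 4.** *Suppose that Assumptions 1–3 hold, and fix $\delta\ge\delta_0=(32\Lambda L/\sigma_u)^2$. The following statements hold with probability tending to one, with deterministic $o(1)$ terms.*

*(a) With no condition on the coefficients, BMT admits no noise variable and*

$$\widehat m\le\Big(1+\tfrac12\sqrt{\delta_0/\delta}\Big)\overline m.$$

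*(b) If $\sqrt{T/\log n}\,\beta_{\min}\to\infty$, then*

$$S\subseteq\widehat F,\qquad \widehat m\le\{1+o(1)\}\overline m,\qquad \widehat S_{R1}=S.$$

*(c) Suppose that the condition in (b) holds, and that (2) holds with uniformly bounded loadings. Then $\widehat m\le\lfloor(k+1)/4\rfloor$ if $k$ is fixed, and $\widehat m\le\{1/4+o(1)\}k$ if $k\to\infty$.*

The collinearity constant $\Lambda$ affects the threshold and the required sample size, but not the limiting counts in (b) and (c). As in KSV, $\delta_0$ is a sufficient value rather than a practical calibration.

KSV obtain exact recovery either from dominance or, with retesting, from fixed signal and proxy counts. Part (b) needs neither, and places no upper bound on the coefficients. It uses Assumption 3 in their place, so the conditions are not nested.

### 3.5 Comparison with other methods

Extend the unequal loading example of KSV so that every inactive candidate is a proxy:

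$$x_s=\frac{f+\varepsilon_s}{\sqrt2}\quad(s\le3),\qquad x_p=\frac{7f+\varepsilon_p}{\sqrt{50}}\quad(3<p\le n),\qquad y=x_1+x_2+x_3+u.$$

Take independent Gaussian observations, with $n$ growing polynomially in $T$. Assumptions 1–3 hold, since $k=3$, $\lambda_{\min}(R)\ge1/50$ and the design is balanced.

Each proxy has covariance $2.1$ with $y$, against $2$ for each signal. With probability tending to one, OCMT therefore retains all $n-3$ proxies, and BMT admits a proxy first. By Theorem 4, BMT admits no second proxy and BMT-R1 returns $S$.

The population Lasso on these standardised variables has a unique solution, which is symmetric within the signals and within the proxies. Suppose that, at a positive penalty, it gives the signals a common coefficient $b\ne0$ and the proxies zero. The optimality conditions then require the penalty to equal $2|1-b|$ and to be at least $2.1|1-b|$, which is impossible. Every nonzero solution therefore contains all $n-3$ proxies.

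Fan et al. (2020) address factor dependence by estimating the factors, and Kelner et al. (2024) by searching for a rescaling before applying the Lasso. Under the conditions of Theorem 4, BMT-R1 needs neither step.

## 4 Concluding Remarks

When $\varrho\le1$, failure of dominance costs BMT at most $\varrho^2$ proxies per signal. Under a single factor the cost is about one proxy for every four signals. In both cases the selected model stays small enough for one retest to remove the errors.

Unrestricted multifactor designs behave differently, and bounds for them must involve further features of the design. The unit gap for unbalanced designs remains open, as does the exact worst case for hierarchical factor designs.

## Appendix A: Theoretical Derivations

### A.1 Technical Lemmas

The first lemma is a quantitative form of the familiar closure of M-matrices and diagonally dominant matrices under Schur complements.

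**Lemma 1.** *If $B\subseteq B'$ and $\varrho(B')\le1$, then $\varrho(B)\le\varrho(B')$. If $B'$ is balanced, so is $B$.*

*Proof.* It suffices to remove one variable $q$. Put $\varrho=\varrho(B')$ and rescale so that the inverse covariance matrix of $B'$ is $I-\Pi$. The inverse covariance matrix of $B$ then has entries

$$\Omega_{ii}=1-\Pi_{iq}^2,\qquad \Omega_{ij}=-\Pi_{ij}-\Pi_{iq}\Pi_{qj}\quad(i\ne j).$$

This proves the statement about balance.

Joining the Perron vectors of the irreducible blocks of $|\Pi|$ gives a strictly positive $v$ with $|\Pi|v\le\varrho v$. Since $\varrho\le1$,

$$\sum_{j\in B\setminus\{i\}}|\Omega_{ij}|v_j\le\varrho v_i-|\Pi_{iq}|v_q+|\Pi_{iq}|(\varrho v_q-|\Pi_{iq}|v_i)\le\varrho\,\Omega_{ii}v_i.$$

Hence the matrix with zero diagonal and entries $|\Omega_{ij}|/\Omega_{ii}$ has spectral radius at most $\varrho$. It is similar to the absolute partial correlation matrix of $B$. ∎

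The next two lemmas hold in any real inner product space, so they apply to both population and sample. Let $x_B$ be linearly independent, with Gram matrix $\Sigma$, inverse $\Omega$ and lengths $\sigma_i=\Sigma_{ii}^{1/2}$. For $i\ne j$ in $B$ and $W\subseteq B$, define

$$e_{ij}=|\Omega_{ij}|\sigma_i\sigma_j+\Omega_{ij}\Sigma_{ij}\ge0,\qquad \mathcal E(W)=\sum_{\{i,j\}\subseteq B:\ \{i,j\}\cap W\ne\varnothing}e_{ij}.$$

The sum is over unordered pairs. The weights $e_{ij}$ do not involve $y$ and are unchanged by rescalings and sign changes. Lemma 2 shows that each admitted proxy uses up one unit of weight. Lemma 3 bounds the weight available.

**Lemma 2.** *Let $b$ be the coefficient vector in the projection of $y$ on $x_B$. Suppose that $A\subsetneq B$, and that $p$ maximises $|g_{j|A}|$ over $B\setminus A$, with $g_{p|A}\ne0$. Then*

$$1-\frac{b_p}{\theta_{p|A}}\le\sum_{j\in B\setminus(A\cup\{p\})}e_{pj}.\tag{A.1}$$

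*Consequently, if $W$ is any set of variables admitted along a forward path contained in $B$, with entry coefficients $\theta_p$, then*

$$\sum_{p\in W}\Big(1-\frac{b_p}{\theta_p}\Big)\le\mathcal E(W).\tag{A.2}$$

*Proof.* Put $N=B\setminus A$. The Gram matrix $\Sigma^A$ of the residuals $x_j^A$, $j\in N$, has inverse $\Omega_{NN}$. This fact and the Frisch–Waugh–Lovell theorem give

$$1=\sum_{j\in N}\Omega_{pj}\Sigma^A_{pj},\qquad b_p=\sum_{j\in N}\Omega_{pj}c_{j|A}.$$

Divide the second identity by $\theta_{p|A}$ and subtract it from the first. The terms with $j=p$ cancel, leaving

$$1-\frac{b_p}{\theta_{p|A}}=\sum_{j\in N\setminus\{p\}}\Omega_{pj}\Big(\Sigma^A_{pj}-\sigma_{p|A}\sigma_{j|A}\frac{g_{j|A}}{g_{p|A}}\Big)\le\sum_{j\in N\setminus\{p\}}\big(|\Omega_{pj}|\sigma_{p|A}\sigma_{j|A}+\Omega_{pj}\Sigma^A_{pj}\big).$$

For nonzero vectors $v$ and $w$,

$$\|v\|\|w\|\pm\langle v,w\rangle=\tfrac12\min_{r>0}\|rv\pm w/r\|^2.\tag{A.3}$$

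The right side cannot increase when both vectors are orthogonally projected. Each summand above is therefore at most $e_{pj}$, which proves (A.1).

When (A.1) is summed over $W$, a pair can be charged only to the member that enters first. This proves (A.2). ∎

**Lemma 3.** *Let $B$ be the disjoint union of nonempty sets $S$ and $W$, of sizes $k$ and $m$, and suppose that $\varrho=\varrho(B)\le1$. Then*

$$2\mathcal E(W)\le m+\varrho^2k.$$

*If $B$ is balanced, $k$ can be replaced by $k-1$.*

*Proof.* The case $\varrho=0$ is trivial. Otherwise, rescale so that $\Omega=I-\Pi$. For $X,Y\in\{S,W\}$, put

$$U_{XY}=\sum_{i\in X,\,j\in Y}|\Pi_{ij}|\sigma_i\sigma_j,\qquad C_{XY}=\sum_{i\in X,\,j\in Y}\Pi_{ij}\Sigma_{ij}.$$

Then $|C_{XY}|\le U_{XY}$, and

$$2\mathcal E(W)=U_{WW}-C_{WW}+2(U_{WS}-C_{WS}).$$

The diagonal of $\Omega\Sigma=I$ gives $\sigma_i^2=1+\sum_j\Pi_{ij}\Sigma_{ij}$. Apply the inequality $h'|\Pi|h\le\varrho\|h\|^2$ with $h_i=\sigma_i$ on $W$ and $h_i=\varrho\sigma_i$ on $S$:

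$$U_{WW}+2\varrho U_{WS}+\varrho^2U_{SS}\le\varrho(m+C_{WW}+C_{WS})+\varrho^3(k+C_{SS}+C_{WS}).$$

Eliminating $U_{WS}$ between the last two displays yields

$$2\varrho\,\mathcal E(W)\le\varrho m+\varrho^3k-\Delta,\tag{A.4}$$

where

$$\Delta=(1-\varrho)U_{WW}+\varrho^2(U_{SS}-\varrho C_{SS})+\varrho(1-\varrho^2)C_{WS}.$$

Let $\mu_1\ge\mu_2\ge\cdots$ be the singular values of $\Omega_{WW}^{-1/2}\Pi_{WS}\Omega_{SS}^{-1/2}$. They are below one because $\Omega$ is positive definite. The identity $\Omega\Sigma=I$ and block inversion give

$$C_{WS}=\operatorname{tr}(\Omega_{WW}\Sigma_{WW})-m=\sum_l\frac{\mu_l^2}{1-\mu_l^2}\ge0.\tag{A.5}$$

Thus $\Delta\ge0$, which proves the first claim.

For the second claim we show that $\Delta\ge\varrho^3$. Change signs so that $\Pi\ge0$ entrywise, and recall that $\varrho<1$. Let $v\ge0$ be a unit vector with $\Pi v=\varrho v$, and put

$$w_W=v_W'\Pi_{WW}v_W,\qquad w_S=v_S'\Pi_{SS}v_S,\qquad w=2v_W'\Pi_{WS}v_S.$$

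These numbers are nonnegative and sum to $\varrho$. We bound the three terms of $\Delta$ in turn.

First, $\Sigma-vv'/(1-\varrho)$ is positive semidefinite, so $(1-\varrho)\sigma_i\sigma_j\ge v_iv_j$. Hence

$$(1-\varrho)U_{WW}\ge w_W\ge\frac{2\varrho^2}{1+\varrho}\,w_W.$$

Second, $\lambda_{\min}(\Sigma)\ge1/(1+\varrho)$. For $i\ne j$, (A.3) therefore gives $\sigma_i\sigma_j-|\Sigma_{ij}|\ge1/(1+\varrho)\ge2v_iv_j/(1+\varrho)$. Hence

$$\varrho^2(U_{SS}-\varrho C_{SS})\ge\frac{2\varrho^2}{1+\varrho}\,w_S.$$

Third, $v_W'\Omega_{WW}v_W+v_S'\Omega_{SS}v_S=v'\Omega v+w=1-\varrho+w$. It follows that

$$w\le2\mu_1\sqrt{v_W'\Omega_{WW}v_W\cdot v_S'\Omega_{SS}v_S}\le\mu_1(1-\varrho+w).$$

With $d=1-\varrho+2w$, (A.5) now gives $C_{WS}\ge w^2/\{(1-\varrho)d\}$. Use $w^2/d\ge2rw-r^2d$ with $r=\varrho/(1+\varrho)$ to obtain

$$\varrho(1-\varrho^2)C_{WS}\ge\frac{2\varrho^2w-\varrho^3(1-\varrho)}{1+\varrho}.$$

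Adding the three bounds gives $\Delta\ge\{2\varrho^3-\varrho^3(1-\varrho)\}/(1+\varrho)=\varrho^3$. Substitution in (A.4) completes the proof. ∎

### A.2 Proof of Theorems

#### Proof of Theorem 1

Suppose that $m\ge1$, and take $B=F$ and $W=F\setminus S$. Since $S\subseteq F$, the projection of $y$ on $x_F$ has $b_p=0$ for every $p\in W$. Lemma 1 gives $\varrho(F)\le\varrho$. Lemmas 2 and 3 then give

$$2m\le2\mathcal E(W)\le m+\varrho^2k.$$

If $S\cup P$ is balanced, so is $F$, and $k$ may be replaced by $k-1$. The last claim follows from $\varrho<1$. ∎

#### Proof of Theorem 2

(a) Put $a=\varrho/\sqrt{km}$. Let the $k$ signals and $m$ proxies have inverse covariance matrix

$$\begin{pmatrix}I_k&-a\mathbf 1_k\mathbf 1_m'\\-a\mathbf 1_m\mathbf 1_k'&I_m\end{pmatrix}.$$

This matrix is positive definite, and the design is balanced with radius $\varrho$. Set $h=\sum_{s\in S}x_s$ and $y=h+u$.

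Each proxy equals $ah+\eta_p$, where the $\eta_p$ are orthonormal and orthogonal to the signals. The signal covariance matrix $(I_k-ma^2\mathbf 1\mathbf 1')^{-1}$ acts as the identity on vectors orthogonal to $\mathbf 1$. Hence $kx_s-h$ has variance $k(k-1)$ and is orthogonal to $h$ and to all proxies.

Let $A$ consist of proxies, and put $\tau=\|h^A\|^2>0$. The scores of a signal and of a remaining proxy are

$$g_{s|A}=\frac{\tau}{\sqrt{\tau+k(k-1)}},\qquad g_{p|A}=\frac{\tau}{\sqrt{\tau+a^{-2}}}.\tag{A.6}$$

By assumption, $a^{-2}=km/\varrho^2\le k(k-1)$. If the proxies are given the smallest indices, all $m$ of them enter first. The labelling matters only when $m=\varrho^2(k-1)$.

(b) Take orthonormal signals, $h=\sum_sx_s$ and $y=h+u$. Include $m$ proxies $x_p=h+\eta_p$ and, for each signal, a further proxy $x_{s'}=x_s+\epsilon\eta_{s'}$. All the $\eta$ variables are orthonormal and orthogonal to the signals.

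As long as only proxies of the first kind have entered, (A.6) holds with $a=1$, and $x_{s'}$ has a smaller score than $x_s$. Since $k(k-1)>1$, all $m$ proxies of the first kind are admitted.

The inverse covariance matrix has quadratic form

$$\sum_sv_s^2+\sum_p\Big(v_p-\sum_sv_s\Big)^2+\epsilon^{-2}\sum_s(v_{s'}-v_s)^2.$$

As $\epsilon\to0$, the partial correlation of each pair $(s,s')$ tends to one and every other partial correlation tends to zero. The radius therefore tends to one, and is below $\varrho$ for small $\epsilon$. ∎

#### Proof of Theorem 3

(a) Change signs so that all $\lambda_j\ge0$. For $A\subseteq S\cup P$, put

$$\tau=\|f^A\|^2=\Big(1+\sum_{i\in A}\lambda_i^2\Big)^{-1},\qquad \ell_j=\sqrt\tau\,\lambda_j,\qquad H=\sum_{s\in S\setminus A}\beta_s\ell_s.$$

For $j\in(S\cup P)\setminus A$ we have $x_j^A=\lambda_jf^A+\varepsilon_j$, and so

$$g_{j|A}=\frac{\beta_j+H\ell_j}{\sqrt{1+\ell_j^2}}.\tag{A.7}$$

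We first show that

$$H\ne0,\quad 0\le q<1,\quad\max_{s\in S\setminus A}|g_{s|A}|\le q|H|\quad\Longrightarrow\quad k\ge3,\quad q^2\ge\frac{4(k-1)}{k^2}.\tag{A.8}$$

Multiply the coefficients by a common constant so that $H=1$, and write $q^2=4a(1-a)$ with $0\le a<1/2$. By (A.7) and the arithmetic–geometric mean inequality,

$$\beta_s\ell_s\le q\ell_s\sqrt{1+\ell_s^2}-\ell_s^2\le a(1+\ell_s^2)+(1-a)\ell_s^2-\ell_s^2=a.$$

Summing over the missing signals gives $1\le ka$, which proves (A.8).

By (A.7), proxies enter only when $H\ne0$, and in nonincreasing order of their loadings. Suppose that $m\ge1$, and consider the stage at which the last proxy $p$ enters. Its absolute score is $q|H|$, where

$$q^2=\frac{\ell_p^2}{1+\ell_p^2}=\frac{\lambda_p^2}{\tau^{-1}+\lambda_p^2}\le\frac{\lambda_p^2}{1+m\lambda_p^2}<\frac1m.\tag{A.9}$$

Then (A.8) gives $k\ge3$ and $4m<k^2/(k-1)=k+1+1/(k-1)$. Hence $4m\le k+1$.

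For attainment, the case $k\le2$ is trivial. Let $k\ge3$ and $m=\lfloor(k+1)/4\rfloor$. Give every signal coefficient one and loading $\lambda$, and give $m$ proxies loading $\lambda\sqrt r$.

After $i$ proxies and no signal have entered, put $w=\lambda^{-2}+ir$. The squared signal and proxy scores are $(w+k)^2/\{w(w+1)\}$ and $k^2r/\{w(w+r)\}$. A proxy wins strictly when

$$\phi(w):=(w+k)^2(w+r)-k^2r(w+1)<0.$$

The function $\phi$ is convex on $[0,\infty)$, with

$$\phi(0)=0,\qquad\phi(k-2)=(k-1)(k-2)\{4(k-1)-r(k-2)\}.$$

It is therefore negative on $(0,k-2]$ whenever $r>r_0:=4(k-1)/(k-2)$. Since $4(m-1)\le k-3$,

$$(m-1)r_0\le\frac{(k-3)(k-1)}{k-2}<k-2.$$

Choose $r$ slightly above $r_0$ and $\lambda$ large, so that $\lambda^{-2}+(m-1)r\le k-2$. The first $m$ admissions are then proxies.

(b) Given $m$, let

$$x_1=f_1+3mf_2+\varepsilon_1,\qquad x_2=f_1-3mf_2+\varepsilon_2,\qquad y=x_1+x_2+u,$$

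and include $m$ proxies $f_1+\varepsilon_p$, with the factors and idiosyncratic components orthonormal. After $i<m$ proxies have entered, $\tau=\|f_1^A\|^2=1/(1+i)$ lies in $[1/m,1]$. A remaining proxy has score $2\tau/\sqrt{1+\tau}\ge\sqrt2/m$. Each signal has absolute score at most $(2\tau+1)/(3m)\le1/m$. All $m$ proxies are admitted. ∎

#### Proof of Theorem 4

We work on the event in Assumption 1, with $T$ sufficiently large. Rescale each candidate to unit sample length. The coefficients become $\beta_j^*=\widehat s_j\beta_j$, and the sample inner products $\nu_j$ of the candidates with the error satisfy $|\nu_j|\le a_T$.

*Uniform bounds.* For $|B|\le3k$ we have $\|\widehat R_B-R_B\|_\infty\le3ka_T\to0$. Hence

$$\|\widehat R_B^{-1}\|_\infty\le2\Lambda,\qquad\|\widehat R_B^{-1}-R_B^{-1}\|_\infty\le6\Lambda^2ka_T.$$

The sample and population weights on $B$ therefore satisfy

$$\max_{i\in B}\sum_{j\in B\setminus\{i\}}|\widehat e_{ij}-e_{ij}|\le\xi_T:=12\Lambda^2ka_T+\Lambda a_T\to0.\tag{A.10}$$

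If also $S\subseteq B$, the least squares coefficients are $\widehat b^B=\beta_B^*+\widehat R_B^{-1}\nu_B$, and $\widehat V(B)=\boldsymbol u'M_Z\boldsymbol u/T-\nu_B'\widehat R_B^{-1}\nu_B$. The last quadratic form is at most $6\Lambda ka_T^2\to0$, so

$$\|\widehat b^B-\beta_B^*\|_\infty\le2\Lambda a_T,\qquad\sigma_u^2/4\le\widehat V(B)\le2\sigma_u^2.\tag{A.11}$$

Uniformly over $|A|\le3k$, $\kappa(A)/\sqrt{2\delta\log n}\to1$. Put

$$\eta=\frac{4\Lambda L}{\sigma_u\sqrt\delta}=\frac18\sqrt{\delta_0/\delta}\le\frac18.$$

Suppose that $|A\cup S\cup\{j\}|\le3k$ and that $|t_{j|A}|$ exceeds one of these thresholds. Since $\widehat V(A\cup\{j\})\ge\widehat V(A\cup S\cup\{j\})$ and $\widehat\sigma_{j|A}\le1$, (1) and (A.11) give

$$|\widehat\theta_{j|A}|\ge|\widehat g_{j|A}|\ge\frac{\sigma_u}2\sqrt{\frac{\delta\log n}T}=\frac{2\Lambda a_T}\eta.\tag{A.12}$$

*Part (a).* We show by induction that the current set $A$ contains no noise variable and at most $(1+4\eta)\overline m$ proxies. This bound is below $2k$, so $|A\cup S\cup\{j\}|\le3k$ for every candidate $j$.

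Suppose that an inactive $j$ is admitted next. Put $B=A\cup S\cup\{j\}$ and $W=B\setminus S$. By (A.11) and (A.12), $|\widehat b_p^B/\widehat\theta_p|\le\eta$ for every $p\in W$.

If $j$ were a noise variable, it would be orthogonal to the rest of $B$, and all population weights $e_{ji}$ would vanish. Then (A.1) and (A.10) would give $1-\eta\le\xi_T$, which is false. Hence $B\subseteq S\cup P$.

Now apply (A.2) in the sample, then (A.10), then Lemma 3 in the population:

$$(1-\eta)|W|\le\widehat{\mathcal E}(W)\le\mathcal E(W)+\xi_T|W|\le\tfrac12(|W|+\overline m)+\xi_T|W|.$$

Therefore

$$|W|\le\frac{\overline m}{1-2\eta-2\xi_T}.\tag{A.13}$$

Since $(1+4\eta)(1-2\eta)\ge1+\eta$, the right side is at most $(1+4\eta)\overline m$ for large $T$. This completes the induction.

*Part (b).* Suppose that $N=S\setminus A$ is nonempty. Put $B=A\cup S$ and $K=(\widehat R_B^{-1})_{NN}$. Let $\widehat c=(\widehat c_{s|A})_{s\in N}$, and let $g_*$ be the largest absolute sample score at $A$. Then $\widehat b_N^B=K\widehat c$ and $\|\widehat c\|_\infty\le g_*$. By (A.11), $|\widehat b_s^B|\ge\beta_{\min}/4$ for every signal. Thus

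$$g_*\ge\frac{\beta_{\min}}{8\Lambda},\qquad\widehat V(A)=\widehat V(B)+\widehat c\,'K\widehat c\le2\sigma_u^2+2\Lambda kg_*^2.$$

By (1), the largest squared statistic is at least $Tg_*^2/(4\sigma_u^2+4\Lambda kg_*^2)$. Its ratio to $\log n$ diverges uniformly, because $T\beta_{\min}^2/\log n\to\infty$ and $T/(k\log n)\to\infty$. Hence BMT cannot stop while a signal is missing.

Once $S\subseteq A$, each remaining candidate has $|\widehat\theta_{j|A}|=|\widehat b_j^{A\cup\{j\}}|\le2\Lambda a_T$. By (A.12), BMT stops.

Every admitted proxy therefore entered while a signal was missing, with $|\widehat\theta_p|\ge\beta_{\min}/(8\Lambda)$. In (A.13) we may then replace $\eta$ by $16\Lambda^2a_T/\beta_{\min}\to0$. This gives $\widehat m\le\{1+o(1)\}\overline m$.

In the retest, $\widehat\theta_{j|\widehat F\setminus\{j\}}=\widehat b_j^{\widehat F}$. Every proxy fails, by (A.11) and (A.12). Every signal has

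$$|\widehat g_{s|\widehat F\setminus\{s\}}|=\frac{|\widehat b_s^{\widehat F}|}{\{(\widehat R_{\widehat F}^{-1})_{ss}\}^{1/2}}\ge\frac{\beta_{\min}}{4\sqrt{2\Lambda}},$$

and passes because $\widehat V(\widehat F)\le2\sigma_u^2$. Thus $\widehat S_{R1}=S$.

*Part (c).* Compute population scores from $R$ and the coefficient vector $\beta^*$. Consider a stage $A$ at which $N=S\setminus A$ is nonempty.

Let $w_j$ and $\widehat w_j$ be the coefficient vectors that express the population and sample residuals of $x_j$ in terms of $x_{A\cup\{j\}}$. Each is a row of an inverse correlation matrix divided by its diagonal entry, which is at least one. Hence $\|w_j\|_1\le\Lambda$ and $\|\widehat w_j\|_1\le2\Lambda$.

By the normal equations, the population and sample residual covariances of $x_i$ and $x_j$ are $\widehat w_i'Rw_j$ and $\widehat w_i'\widehat Rw_j$. They differ by at most $2\Lambda^2a_T$. Consequently,

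$$|\widehat c_{j|A}-c_{j|A}|\le2\Lambda^2ka_T\|\beta_N^*\|_\infty+2\Lambda a_T=o(1)\|\beta_N^*\|_\infty.$$

Since $\sigma_{j|A}^2\ge1/\Lambda$, we also have $\widehat\sigma_{j|A}/\sigma_{j|A}\to1$ uniformly. The largest absolute population score is at least $\|\beta_N^*\|_\infty/\Lambda$, by the population form of the identity $\widehat b_N^B=K\widehat c$. Each admitted variable therefore attains a fraction $1-o(1)$ of the largest absolute population score, uniformly along the path.

Suppose that $\widehat m\ge1$, and let $p$ be the last proxy admitted. Bounded loadings keep the ratios $\ell_j/\sqrt{1+\ell_j^2}$ away from one. Comparing each earlier proxy with $p$ through (A.7) shows that its loading is at least $\{1-o(1)\}\lambda_p$. Thus (A.9) becomes $q^2\le\{1+o(1)\}/\widehat m$.

Apply (A.8) with $\{1+o(1)\}q<1$ in place of $q$. It gives $k\ge3$ and

$$4\widehat m\le\{1+o(1)\}\frac{k^2}{k-1}.$$

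This proves the claim for $k\to\infty$. For fixed $k\ge3$ we have $k^2/(k-1)\le k+3/2$, so the integer $4\widehat m$ is eventually at most $k+1$. ∎
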